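# A short convergence proof for the proximal point algorithm with inertial and correction terms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izuchukwu, Shehu and Yao introduced a proximal point algorithm with a constant inertial parameter $\alpha$ and a constant correction parameter $\delta$. Their main theorem states that, under a condition coupling $\alpha$ and $\delta$, the iterates converge weakly to a zero of a maximal monotone operator whenever a zero exists. We give a short, self-contained proof. After a linear change of variables, one identity shows that the distance to each solution is nonincreasing in a product space. The proof covers all $\alpha,\delta\in[0,1)$ with $\frac{\alpha}{1-\alpha}<\frac{\delta(1-\alpha)}{1-\delta}+\frac12$, a range that contains the original one. In this range the identity also gives a last-iterate residual bound and, when the inverse operator is Lipschitz continuous at the origin, linear convergence. In the original range it shows that the method is the classical proximal point algorithm on the product space.

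**KEYWORDS** Proximal point algorithm; inertial extrapolation; correction term; Fejér monotonicity; maximal monotone operators

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47H05; 47J25; 90C25

## 1. Introduction

Let $H$ be a real Hilbert space and let $A:H\to2^H$ be maximal monotone. We are concerned with the problem

$$\text{find } p\in H\quad\text{such that}\quad \mathbf 0\in A(p).\tag{1}$$

The proximal point algorithm (PPA) of Martinet [1] and Rockafellar [2] solves (1) by iterating the resolvent $J_\lambda^A=(I+\lambda A)^{-1}$, $\lambda>0$. Its convergence proof is short because the distance from the iterates to any solution never increases.

This property can fail once inertia is added. Alvarez and Attouch [3] introduced the inertial PPA. Its relaxed form

$$w_k=x_k+\alpha(x_k-x_{k-1}),\qquad x_{k+1}=(1-\rho)w_k+\rho J_\lambda^A(w_k)\tag{2}$$

has been analysed by Alvarez [4], Attouch and Cabot [5], Alves and Marcavillaca [6], and Maulén, Fierro and Peypouquet [7]. Kim [8] and Maingé [9] combined inertia with a correction term and obtained accelerated rates with variable coefficients.

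More recently, Izuchukwu, Shehu and Yao [10] proposed a method with constant coefficients and two correction terms:

$$\begin{cases}w_k=y_k+\alpha(y_k-y_{k-1})+\delta(1+\alpha)(w_{k-1}-y_k)-\alpha\delta(w_{k-2}-y_{k-1}),\\ y_{k+1}=J_\lambda^A(w_k).\end{cases}\tag{3}$$

Their main result [10, Theorem 3.5] states that $\{y_k\}$ converges weakly to a solution of (1), provided that a solution exists and that, for some $\epsilon>0$,

$$0\le\alpha<\frac{\epsilon}{1+\epsilon},\qquad\frac{(1+\epsilon)\alpha}{1+\alpha\epsilon}<\delta<1.\tag{4}$$

The substitution $x_k=y_k+\delta(w_{k-1}-y_k)$, which is used in [10], turns (3) into (2) with $\rho=1-\delta$. The arguments for (2) therefore give other proofs of this theorem. The most direct one we know is in [7].

The proofs in [6,7,10] work with an energy of the form

$$\|x_k-p\|^2-\alpha\|x_{k-1}-p\|^2+c\|x_k-x_{k-1}\|^2.\tag{5}$$

Each must show that (5) decreases, bound it from below in spite of its negative term, and then recover the convergence of $\|x_k-p\|$.

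### 1.1. Our contributions

We prove [10, Theorem 3.5] in full by an argument that runs like the one for the classical PPA (Lemma 3.4 and Theorem 3.5). In suitable coordinates the energy is a squared distance in $H\times H$, and the inertial cross terms combine into a difference of squares. The decrease of the energy then follows from one use of the monotonicity of $A$. No convergence theorem for inertial methods and no lemma on real sequences is needed.

The same identity has three further consequences, in particular under (4). It extends the linear convergence result [10, Theorem 3.7], which assumes that $A^{-1}$ is Lipschitz continuous at $\mathbf 0$, from $\alpha=0$ to every admissible $\alpha$. It identifies (3) with a classical PPA on $H\times H$. It also bounds the residual at the last iterate.

The variables we use have been used before. The shifted point $x_k+\frac{\alpha}{1-\alpha}(x_k-x_{k-1})$ appears in the analysis of the heavy-ball method by Ghadimi, Feyzmahdavian and Johansson [11]. Yang, Lin and Li [12, (12)–(13)] pair it with a velocity recursion for gradient methods with momentum, and [13, Section 3.3] relates such variables to inertial fixed-point iterations. Our contribution is identity (9) in these variables and the resulting proof. We treat only constant parameters, as in [10], and we do not consider the separate viscosity algorithm of that paper.

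### 1.2. Outline

Section 2 recalls the standard facts that we use. Section 3 proves weak and linear convergence. Section 4 contains the product-space interpretation and the residual bound, and Section 5 concludes.

## 2. Preliminaries

The space $H\times H$ carries its usual norm, $\|(z,d)\|^2=\|z\|^2+\|d\|^2$.

**Definition 2.1:** An operator $A:H\to2^H$ is *monotone* if $\langle x-y,f-g\rangle\ge0$ whenever $f\in A(x)$ and $g\in A(y)$. It is *maximal monotone* if, in addition, its graph has no proper monotone extension.

For maximal monotone $A$, the resolvent $J^A_\lambda$ is single-valued and defined on all of $H$ [14]. By definition, $y=J_\lambda^A(w)$ means that $w-y\in\lambda A(y)$.

**Definition 2.2:** A self-map $T$ of a Hilbert space is *averaged* if, for some $\sigma>0$ and all $X,X'$,

$$\|TX-TX'\|^2+\sigma\|(I-T)X-(I-T)X'\|^2\le\|X-X'\|^2.\tag{6}$$

It is *firmly nonexpansive* if (6) holds with $\sigma=1$.

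The following lemma is the usual last step in the analysis of the PPA. It is based on Opial's argument [15], and we include the proof for completeness.

**Lemma 2.3:** *Let $A$ be maximal monotone with $A^{-1}(\mathbf 0)\ne\emptyset$. Suppose that $f_k\in A(y_k)$, that $f_k\to\mathbf 0$, and that $\lim_k\|y_k-p\|$ exists for every $p\in A^{-1}(\mathbf 0)$. Then $\{y_k\}$ converges weakly to a point of $A^{-1}(\mathbf 0)$.*

**Proof:** The sequence is bounded, so it suffices to show that its weak subsequential limits are zeros of $A$ and coincide. Let $p$ be such a limit. For $f\in A(x)$, passing to the limit in $\langle x-y_k,f-f_k\rangle\ge0$ gives $\langle x-p,f\rangle\ge0$. Hence $\mathbf 0\in A(p)$ by maximality. If $q$ is another such limit, then

$$2\langle y_k,p-q\rangle=\|y_k-q\|^2-\|y_k-p\|^2+\|p\|^2-\|q\|^2$$

converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, and $p=q$. ∎

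## 3. The method & its convergence

**Assumption 3.1:** The parameters satisfy $\alpha,\delta\in[0,1)$ and $\beta<\gamma+\frac12$, where

$$\beta:=\frac{\alpha}{1-\alpha},\qquad\gamma:=\frac{\delta(1-\alpha)}{1-\delta}.$$

We also write $s:=\frac{1-\delta}{1-\alpha}>0$, so that $\gamma s=\delta$.

**Algorithm 1** (Izuchukwu, Shehu and Yao [10])

1. Fix $\lambda>0$, parameters $\alpha,\delta$, and any $w_{-2},w_{-1},y_{-1},y_0\in H$.
2. For $k=0,1,2,\dots$, compute $w_k$ and $y_{k+1}$ by (3).

The requirement $w_{-1}=w_{-2}$ of [10] will not be needed.

**Remark 3.2:** Condition (4) implies Assumption 3.1. It forces $\alpha,\delta\in[0,1)$, and its two inequalities involving $\epsilon$ rearrange to $\beta<\epsilon$ and $\alpha(1+\epsilon)<\gamma$. Therefore

$$\beta=\alpha(1+\beta)\le\alpha(1+\epsilon)<\gamma.$$

**Remark 3.3:** With $\rho=1-\delta$, the inequality $\beta<\gamma+\frac12$ reads $\rho(1-\alpha+2\alpha^2)<2(1-\alpha)^2$. This range is already known for (2); see [5,6] and [7, Section 4.3]. For $\delta=0$ it is the condition $\alpha<\frac13$ of [3].

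### 3.1. Weak convergence

Put $x_k:=y_k+\delta(w_{k-1}-y_k)$ for $k\ge-1$, so that the first line of (3) reads $w_k=(1+\alpha)x_k-\alpha x_{k-1}$. For $k\ge0$, define two new variables and their decrements:

$$d_k:=\beta(x_k-x_{k-1}),\qquad z_k:=x_k+d_k,\qquad u_k:=z_k-z_{k+1},\qquad v_k:=d_k-d_{k+1}.$$

For $p\in H$, let

$$E_k(p):=\|z_k-p\|^2+\|d_k\|^2,$$

the squared distance from $(z_k,d_k)$ to $(p,\mathbf 0)$.

**Lemma 3.4:** *Let $A$ be maximal monotone and let $\alpha,\delta\in[0,1)$. For all $k\ge0$ and $p\in H$, the iterates of Algorithm 1 satisfy*

$$u_k=s(w_k-y_{k+1})\in s\lambda A(y_{k+1}),\tag{7}$$

$$z_{k+1}=y_{k+1}+\gamma u_k+d_{k+1},\qquad d_{k+1}=\beta(v_k-u_k),\tag{8}$$

$$E_k(p)-E_{k+1}(p)=2\langle y_{k+1}-p,u_k\rangle+(1+2\gamma-2\beta)\|u_k\|^2+(1+2\beta)\|v_k\|^2.\tag{9}$$

**Proof:** Since $(1-\alpha)z_k=x_k-\alpha x_{k-1}$, we have

$$(1-\alpha)u_k=w_k-x_{k+1}=(1-\delta)(w_k-y_{k+1}),$$

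which gives (7). Hence $x_{k+1}=y_{k+1}+\gamma u_k$, which is the first relation in (8). The second holds because $v_k-u_k=x_{k+1}-x_k$. By (8),

$$\langle z_{k+1}-p,u_k\rangle+\langle d_{k+1},v_k\rangle=\langle y_{k+1}-p,u_k\rangle+\gamma\|u_k\|^2+\beta\langle v_k-u_k,v_k+u_k\rangle,$$

and the last inner product equals $\|v_k\|^2-\|u_k\|^2$. Expanding $E_k(p)=\|z_{k+1}-p+u_k\|^2+\|d_{k+1}+v_k\|^2$ now gives (9). ∎

**Theorem 3.5:** *Let $A$ be maximal monotone with $A^{-1}(\mathbf 0)\neq\emptyset$. Under Assumption 3.1, and in particular under (4), the sequence $\{y_k\}$ of Algorithm 1 converges weakly to a point of $A^{-1}(\mathbf 0)$.*

**Proof:** Let $p\in A^{-1}(\mathbf 0)$. The inner product in (9) is nonnegative by (7) and monotonicity, and both squared norms have positive coefficients. So the nonnegative sequence $\{E_k(p)\}$ is nonincreasing, hence convergent, and (9) forces $u_k\to\mathbf 0$ and $v_k\to\mathbf 0$.

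By (8), $d_k\to\mathbf 0$ and $z_k-y_k\to\mathbf 0$. Therefore $\|y_k-p\|$ converges, with limit $\lim_k\sqrt{E_k(p)}$. Lemma 2.3, applied with $f_{k+1}=u_k/(s\lambda)$, completes the proof. ∎

**Remark 3.6:** The quantity $(1-\alpha)E_k(p)$ equals (5) with $c=\frac{\alpha(1+\alpha)}{1-\alpha}$. Our energy thus belongs to the family that goes back to [3], and the saving comes from this choice of $c$ and of coordinates. For comparison, [7, Lemma 2 and Theorem 4] first derive a second-order difference inequality for $\|x_k-p\|^2$. They then prove by contradiction that the energy is nonnegative. Finally, they sum the positive parts of the increments of $\|x_k-p\|^2$ to obtain its limit. Here (9) replaces the first step, and the other two arguments are not needed. The analysis in [7] does, however, allow variable parameters.

**Remark 3.7:** The proof in [10] requires the coefficient of $\|x_k-x_{k-1}\|^2$ in [10, (18)] to be negative, which (4) does not guarantee. For example, $\alpha=\frac14$, $\delta=\frac13$, $\epsilon=\frac25$ satisfy (4), and the coefficient is then $\frac{15}{64}$. Theorem 3.5 covers such parameters, so the statement in [10] is correct on its whole range.

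### 3.2. Linear convergence

From now on, let $\sigma:=\min\{1,\,1+2\gamma-2\beta\}$. Under Assumption 3.1 we have $\sigma>0$, and (9) gives

$$\sigma\left(\|u_k\|^2+\|v_k\|^2\right)\le E_k(p)-E_{k+1}(p),\qquad p\in A^{-1}(\mathbf 0).\tag{10}$$

We combine this with Rockafellar's condition [2] that $A^{-1}$ be Lipschitz continuous at $\mathbf 0$, which is also the hypothesis of [10, Theorem 3.7].

**Assumption 3.8:** The operator $A$ has exactly one zero $p$, and there are $a,\tau>0$ such that $\|x-p\|\le a\|f\|$ whenever $f\in A(x)$ and $\|f\|\le\tau$.

**Theorem 3.9:** *Let $A$ be maximal monotone. Under Assumptions 3.1 and 3.8, the sequence $\{y_k\}$ of Algorithm 1 converges R-linearly to $p$.*

**Proof:** Since $u_k\to\mathbf 0$, (7) gives $\|y_{k+1}-p\|\le\frac{a}{s\lambda}\|u_k\|$ for all large $k$. Put $M:=\frac a{s\lambda}+\gamma+\beta$. For these $k$, (8) shows that both $\|z_{k+1}-p\|$ and $\|d_{k+1}\|$ are at most $M(\|u_k\|+\|v_k\|)$. By (10),

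$$E_{k+1}(p)\le4M^2\left(\|u_k\|^2+\|v_k\|^2\right)\le\frac{4M^2}{\sigma}\left(E_k(p)-E_{k+1}(p)\right).$$

Thus, for all large $k$,

$$E_{k+1}(p)\le\frac{4M^2}{4M^2+\sigma}E_k(p)\qquad\text{and}\qquad\|y_{k+1}-p\|^2\le M^2\|u_k\|^2\le\frac{M^2}{\sigma}E_k(p).$$

These two inequalities prove the claim. ∎

## 4. Applications

We give two more applications of the computation in Lemma 3.4. Neither is used in Section 3.

### 4.1. Reduction to the classical proximal point algorithm

Define $T:H\times H\to H\times H$ by

$$T(z,d):=\big(z-u,\ \alpha(d-u)\big),\qquad\text{where } u:=s(I-J_\lambda^A)(z-\alpha d).$$

**Theorem 4.1:** *Let $A$ be maximal monotone and let Assumption 3.1 hold. Then $(z_{k+1},d_{k+1})=T(z_k,d_k)$ for all $k\ge0$, and $T$ satisfies (6) with $\sigma=\min\{1,1+2\gamma-2\beta\}$. If $\beta\le\gamma$, and in particular under (4), then $T$ is the resolvent of a maximal monotone operator on $H\times H$.*

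**Proof:** We have $z_k-\alpha d_k=w_k$, and the second relation in (8) rearranges to $d_{k+1}=\alpha(d_k-u_k)$. Together with (7), this proves the first claim.

For an arbitrary point $X=(z,d)$, put $w:=z-\alpha d$, $y:=J_\lambda^A(w)$, $(z^+,d^+):=TX$ and $(u,v):=X-TX$. Then $u=s(w-y)\in s\lambda A(y)$. Since $z^+-d^+=w-(1-\alpha)u$ and $d^+=\alpha(d^++v-u)$, we obtain

$$z^+=y+\gamma u+d^+,\qquad d^+=\beta(v-u).$$

These are the relations (8). They are linear, so they also hold for the differences, denoted by $\Delta$, of the quantities attached to two points $X$ and $X'$. The computation that led from (8) to (9), with $p=\mathbf 0$, gives

$$\|X-X'\|^2-\|TX-TX'\|^2=2\langle\Delta y,\Delta u\rangle+(1+2\gamma-2\beta)\|\Delta u\|^2+(1+2\beta)\|\Delta v\|^2.$$

Monotonicity gives $\langle\Delta y,\Delta u\rangle\ge0$, and (6) follows.

If $\beta\le\gamma$, then $\sigma=1$ and $T$ is firmly nonexpansive. A firmly nonexpansive map defined on a whole Hilbert space is the resolvent of the maximal monotone operator $T^{-1}-I$ [14,16]. ∎

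### 4.2. A worst-case bound for the residual

A worst-case rate for Algorithm 1 is left for future work in [10]. Theorem 4.1 lets us apply the standard argument for averaged maps (see, for example, [17]). We do not claim that the constant below is optimal.

**Corollary 4.2:** *Let $A$ be maximal monotone, let $p\in A^{-1}(\mathbf 0)$, and let Assumption 3.1 hold. Then the iterates of Algorithm 1 satisfy*

$$\|w_k-y_{k+1}\|\le\frac{1-\alpha}{1-\delta}\sqrt{\frac{E_0(p)}{\sigma(k+1)}},\qquad k\ge0.$$

*Under (4), $\sigma=1$.*

**Proof:** Since $T$ is nonexpansive, the squared step lengths $\|u_k\|^2+\|v_k\|^2$ are nonincreasing. Summing (10) therefore gives $\sigma(k+1)\|u_k\|^2\le E_0(p)$, and the bound follows from (7). The last claim follows from Remark 3.2. ∎

## 5. Conclusion

The weak convergence theorem of Izuchukwu, Shehu and Yao follows from identity (9) and Opial's argument. Under their parameter condition, the inertial and correction terms can be absorbed into a linear change of variables, after which the method is the classical PPA on $H\times H$. This change of variables uses the fact that $\alpha$ and $\delta$ are constant, and we have not addressed whether an equally short argument exists for variable parameters.

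## References

[1] Martinet B. Régularisation d'inéquations variationnelles par approximations successives. Rev Fr Inf Recherche Opér. 1970;4(R-3):154–158.

[2] Rockafellar RT. Monotone operators and the proximal point algorithm. SIAM J Control Optim. 1976;14:877–898.

[3] Alvarez F, Attouch H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. 2001;9:3–11.

[4] Alvarez F. Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space. SIAM J Optim. 2004;14:773–782.

[5] Attouch H, Cabot A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. Math Program. 2020;184:243–287.

[6] Alves MM, Marcavillaca RT. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138; 2018.

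[7] Maulén JJ, Fierro I, Peypouquet J. Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791; version of August 2023.

[8] Kim D. Accelerated proximal point method for maximally monotone operators. Math Program. 2021;190:57–87.

[9] Maingé P-E. Accelerated proximal algorithms with a correction term for monotone inclusions. Appl Math Optim. 2021;84:2027–2061.

[10] Izuchukwu C, Shehu Y, Yao J-C. Convergence results for proximal point algorithm with inertial and correction terms. Appl Anal. 2025;104(9):1732–1752.

[11] Ghadimi E, Feyzmahdavian HR, Johansson M. Global convergence of the heavy-ball method for convex optimization. In: Proceedings of the European Control Conference; 2015. p. 310–315.

[12] Yang T, Lin Q, Li Z. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257; 2016.

[13] Jiang T, Yang T, Chi Y, et al. Optimizers through the lens of fixed-point iterations. arXiv:2612.29715; 2026.

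[14] Minty GJ. Monotone (nonlinear) operators in Hilbert space. Duke Math J. 1962;29:341–346.

[15] Opial Z. Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull Am Math Soc. 1967;73:591–597.

[16] Eckstein J, Bertsekas DP. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math Program. 1992;55:293–318.

[17] Davis D, Yin W. Convergence rate analysis of several splitting schemes. In: Splitting methods in communication, imaging, science, and engineering. Cham: Springer; 2016. p. 115–163.
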